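# Mean Denoising Determines the Sharp Threshold for Clustering Gaussian Mixtures with Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much signal is needed to cluster $n$ samples from a mixture of $K$ Gaussians with random centers in $\mathbb R^d$? For large $K$, the known explicit bounds differ by a factor $\sqrt2$ when $n\propto d$, and by unspecified constants in general. We determine the threshold as $K\to\infty$, uniformly over all $n\ge K$ and $d\ge1$. At signal-to-noise ratio $s$ per coordinate, a cluster of size $m$ passes from unrecoverable to almost exactly recoverable when
$$\tfrac d2\big[m\log(1+s)-\log(1+ms)\big]=(m-1)\log K .$$
The proof compares the Bayes denoiser with an oracle that averages the samples in each cluster, an idea from the theory of diffusion transformers. We also show that, for fixed large $K$ and $n/d\to\alpha$, detection and weak recovery begin at squared center norm $(2+o_K(1))\sqrt{K\log K/\alpha}$. This closes the gap left by Banks, Moore, Vershynin, Verzelen and Xu.

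## 1 Introduction

A mixture of spherical Gaussians with random centers is a standard model for the limits of clustering. Let $\rho$ be the expected squared norm of a center, and let $\alpha=n/d$. For fixed $K\ge3$, Banks et al. (2018) proved that detection and better-than-chance recovery are impossible below the first of the following values and possible above the second:
$$\rho_{\rm lower}=\sqrt{2(K-1)\log(K-1)/\alpha},\qquad \rho_{\rm upper}=2\sqrt{K\log K/\alpha}+2\log K. \tag{1}$$
They closed the analogous gaps for sparse PCA and submatrix localization, but a factor $\sqrt2$ remained for clustering. When $K$ grows with $n$, the threshold is known up to constants (Even et al., 2024). This leaves two questions.

> **(Q1)** *Where exactly is the clustering threshold when there are many components?*

> **(Q2)** *Can any part of the clustering be recovered below it?*

We approach them through denoising. Li, Min and Vidal (2026) study diffusion transformers on data whose tokens are noisy copies of a few patterns. They observe that attention performs *mean denoising*: it averages the tokens that share a pattern. They then analyze the intractable Bayes denoiser by comparing it with an explicit oracle.

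Their patterns are fixed and well separated, and they do not study clustering thresholds. We make the same comparison with unknown patterns and carry it down to the weakest signal at which it holds. An integral identity then shows that nothing can be recovered below that signal. Table 1 places the result among earlier ones.

| Work | Regime | Precision |
|---|---|---|
| Banks et al. (2018) | $K$ fixed, $n\propto d$ | Factor $\sqrt2$ for large $K$ |
| Lesieur et al. (2016), Miolane (2017) | $K$ fixed, $n\propto d$ | Variational formula, with a heuristic large-$K$ value |
| Romanov et al. (2022) | $K,d\to\infty$, accurate estimation of centers | Sharp noise level |
| Even et al. (2024) | General $K,n,d$ | Up to constants |
| This paper | $K\to\infty$, all $n\ge K$, all $d$ | Sharp, for each cluster size |

*Table 1: Information-theoretic thresholds for mixtures with many components.*

### 1.1 Main Contributions

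1. **One sharp threshold for all sample sizes and dimensions.** Whether a cluster can be recovered is decided by its size. Recovery is all-or-nothing for large clusters of equal weight, and it follows a staircase when clusters have bounded size.

2. **The exact range in which mean denoising is optimal.** Above the threshold, the Bayes denoiser gains as much from the other tokens as an oracle that knows the clusters. Below it, the Bayes denoiser obtains a vanishing fraction of that gain.

3. **Removal of the factor $\sqrt2$ in (1).** For fixed large $K$, the upper bound is asymptotically correct for both detection and weak recovery.

### 1.2 Related Work

**Thresholds for Gaussian mixtures.** Lesieur et al. (2016) predicted the value $2\sqrt{K\log K/\alpha}$ by methods of statistical physics. Miolane (2017) proved the underlying mutual information formula at fixed rank. That formula covers neither growing $K$ nor contiguity. Romanov et al. (2022) showed that the capacity of the Gaussian channel decides when random centers can be learned accurately at the labeled rate. Their threshold is the limit $m\to\infty$ of ours.

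Even et al. (2024) identified the order $\log K+\sqrt{dK\log K/n}$ of the squared separation needed for partial recovery. Sharp thresholds for exact recovery are known for $K=2$ (Ndaoud, 2022) and for slowly growing $K$ (Chen & Yang, 2021). The preprint arXiv:2612.33677 studies partial recovery with growing $K$, and its lower bound reveals all labels but one. Our lower bound concerns the joint uncertainty of all labels. Clusters of size two are closely related to Gaussian database alignment (Dai et al., 2019).

**Area arguments and conditioning.** Locating a transition by integrating an error curve goes back to coding theory (Méasson et al., 2008). Related arguments appear in the all-or-nothing results of Reeves et al. (2019) and Niles-Weed & Zadik (2020). Our fixed-$K$ theorem uses a second moment conditioned on the noise, as in Banks et al. (2018) and Perry et al. (2020). It also uses an entropy inequality of the type in Achlioptas & Naor (2005).

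## 2 Problem Formulation

**Data distribution.** We call the samples *tokens* and the centers *patterns*. Fix a constant $b\ge1$.

**Definition 1.** Let $n\ge K$, $d\ge1$ and $s>0$. Let $w$ be a probability vector with $1/(bK)\le w_k\le b/K$. Independently draw patterns $\mu_1,\dots,\mu_K\sim\mathcal N(0,I_d)$, labels $z_1,\dots,z_n\sim w$, and noises $\xi_1,\dots,\xi_n\sim\mathcal N(0,I_d)$. We observe $X=(X_1,\dots,X_n)$, where
$$X_i=\sqrt s\,\mu_{z_i}+\xi_i .$$
The labels induce a partition $\Pi$ of $[n]$ into *clusters*.

Throughout, we write
$$L=\log K,\qquad \lambda=n/K,\qquad \sigma=s/(1+s),\qquad \rho=ds,\qquad \alpha=n/d .$$
Unless stated otherwise, $K\to\infty$, and $n,d,s,w$ depend on $K$ arbitrarily.

**Clustering.** Let $p=\mathbb P(z_1=z_2\mid X)$, and let $N$ be the size of the cluster of token 1. We write $\mathbb P_*$ and $\mathbb E_*$ for conditioning on $z_1=z_2$. The *overlap* is
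$$q=\mathbb E_*p=\mathbb E p^2\Big/\sum_kw_k^2 .$$
By Jensen's inequality, additional observations can only increase $q$. The *accuracy* of an estimate $\hat z\in[K]^n$ is the fraction of correct labels, maximized over permutations of $[K]$.

**Denoising.** The Bayes risk is
$$R_{\rm Bayes}=\frac1{nd}\sum_i\mathbb E\|\mu_{z_i}-\mathbb E[\mu_{z_i}\mid X]\|^2 .$$
Shrinking each token on its own has risk $R_{\rm lin}=1/(1+s)$.

**Definition 2 (Mean denoising oracle).** An oracle that knows $\Pi$ estimates the pattern of a cluster $S$ by its posterior mean, $\frac{\sqrt s}{1+|S|s}\sum_{i\in S}X_i$. Its risk is
$$R_{\rm oracle}=\frac1n\,\mathbb E\sum_{S\in\Pi}\frac{|S|}{1+|S|s}.$$

Thus $R_{\rm oracle}\le R_{\rm Bayes}\le R_{\rm lin}$.

## 3 Main Theoretical Results

For real $m\ge1$, define
$$j(m)=j(m,s)=\frac d2\int_0^s\frac{m\gamma\,\mathrm d\gamma}{(1+\gamma)(1+m\gamma)},\qquad J_m=(m-1)j(m)=\frac d2\big[m\log(1+s)-\log(1+ms)\big].$$
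The quantity $J_m$ is half the squared error that mean denoising saves on a cluster of size $m$, integrated over signal levels.

**Theorem 1 (Clustering threshold).** *For every fixed $\epsilon\in(0,1)$,*

*(a) $\ \mathbb E_*\big[(1-p)\,\mathbf 1\{j(N)\ge(1+\epsilon)L\}\big]\to0$;*

*(b) $\ \mathbb E_*\big[p\,\mathbf 1\{j(N)\le(1-\epsilon)L\}\big]\to0$.*

The posterior therefore recognizes two tokens of one cluster when $j(N)$ exceeds $\log K$, and misses them when it falls short. Since the parameter sequences are arbitrary, the convergence is uniform in $n,d,s,w$.

**Many tokens per pattern.** With equal weights and $\lambda\to\infty$, almost all clusters cross the threshold together.

**Corollary 1 (All or nothing).** *Let $w$ be uniform and $\lambda\to\infty$.*

*(a) If $j(\lambda)\ge(1+\epsilon)L$, a posterior sample has expected accuracy $1-o(1)$.*

*(b) If $j(\lambda)\le(1-\epsilon)L$, every estimator has expected accuracy $o(1)$.*

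*(c) If $d/L\to\infty$, these conclusions hold for $\rho\ge(1+\epsilon)\rho_*$ and $\rho\le(1-\epsilon)\rho_*$ respectively, where*
$$\rho_*-\frac K\alpha\log\Big(1+\frac{\alpha\rho_*}K\Big)=2\log K. \tag{2}$$

Equation (2) gives $\rho_*\sim2\sqrt{K\log K/\alpha}$ when $\alpha\log K\ll K$, and $\rho_*\sim2\log K$ when $\alpha\log K\gg K$.

**Few tokens per pattern.** Take uniform weights, $\lambda\to\lambda_0<\infty$, $d\gg L$ and $\rho=\beta\sqrt{dL}$. Then $j(m)/L\to m\beta^2/4$. If $4/\beta^2$ is not an integer, Theorem 1 gives the staircase
$$q\to\mathbb P\big(2+\mathrm{Poisson}(\lambda_0)>4/\beta^2\big).$$

**Denoising at the threshold.** The same boundary decides whether the other tokens help to denoise a given token.

**Theorem 2 (Denoising).** *Let $w$ be uniform, $\lambda\to\infty$ and $j(\lambda)/L\to\kappa\in(0,\infty)$. Then $I(\Pi;X)=(\min\{\kappa,1\}+o(1))\,nL$. If also $s$ is bounded and $\kappa\ne1$, then*
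$$\frac{R_{\rm lin}-R_{\rm Bayes}}{R_{\rm lin}-R_{\rm oracle}}\to\mathbf 1\{\kappa>1\}.$$

**A fixed number of patterns.** For fixed $K$, a small accuracy can still be better than chance, so (1) calls for a finer statement. We prove it in the model of Banks et al. There $n=Km$, and $z$ is uniform among labelings with $m$ tokens per label. The cluster means are $\sqrt{\rho K/(d(K-1))}\,(\mu_k-\bar\mu)$, where $\bar\mu$ is the average pattern. Under the null model $\mathbb P_0$, the tokens are i.i.d. $\mathcal N(0,I_d)$.

**Theorem 3 (Detection and weak recovery).** *Fix $\alpha>0$ and $\epsilon\in(0,1)$. Fix $K$ sufficiently large in terms of $\alpha$ and $\epsilon$, and let*
$$\rho\le(1-\epsilon)\,2\sqrt{K\log K/\alpha}.$$
*As $n,d\to\infty$ with $n/d\to\alpha$, the law of $X$ is contiguous to $\mathbb P_0$, and every estimator has expected accuracy $1/K+o(1)$.*

Contiguity rules out any test with vanishing error. Together with $\rho_{\rm upper}$ in (1), this places both thresholds at $(2+o_K(1))\sqrt{K\log K/\alpha}$.

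## 4 In-Depth Analysis of Clustering Through the Denoising Oracle

The propositions in this section allow other laws for $\Pi$. Given $\Pi$, each cluster always receives an independent Gaussian pattern, as in Definition 1. Let $\mathbb Q$ be the law of i.i.d. $\mathcal N(0,(1+s)I_d)$ tokens, and put $D(s)=\mathrm{KL}(\mathbb P_X\|\mathbb Q)$.

### 4.1 When Does the Posterior Find the Oracle's Clusters?

Let $\Pi'$ be a posterior sample, conditionally independent of $\Pi$ given $X$. Then $(\Pi',X)$ has the same law as $(\Pi,X)$, which is the Nishimori identity.

Fix $\epsilon,\eta\in(0,1)$ and $B\ge1$. Let $M\ge2$ be an integer with $n\le KM$ and $M\sigma\le B$. We use three terms.

- A size $m$ is *admissible* if $\max\{2,M/B\}\le m\le M$ and $j(m)\ge(1+\epsilon)L$.
- A set $S$ is *impure* if every true cluster contains at most $(1-\eta)|S|$ of its tokens, and *pure* otherwise.
- $n_{>M}$ is the number of tokens in true clusters larger than $M$.

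**Proposition 1.** *There is $\delta=\delta(\epsilon,\eta,B)>0$ with the following property. For any random partition $\Pi$ with at most $K$ clusters, the expected number of impure blocks of $\Pi'$ with admissible size is at most*
$$o(K)+\frac{\mathbb E\,n_{>M}}{\max\{1,\delta M/B\}}.$$

### 4.2 Why Is Nothing Recoverable Below That Point?

The area between the Bayes and oracle risks equals the information that the data carry about the partition.

**Proposition 2.** *For any random partition, $I(\Pi;X)=\frac{nd}2\int_0^s(R_{\rm Bayes}-R_{\rm oracle})\,\mathrm d\gamma$, and*
$$D(s)=\frac{nd}2\int_0^s(R_{\rm lin}-R_{\rm Bayes})\,\mathrm d\gamma=\mathbb E\sum_{S\in\Pi}J_{|S|}-H(\Pi)+H(\Pi\mid X). \tag{3}$$
*In particular, $D$ is nondecreasing in $s$.*

Just above the threshold, Proposition 1 makes $H(\Pi\mid X)$ negligible, and the other two terms on the right of (3) nearly cancel. So $D$ is small there, and hence at every weaker signal.

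**Proposition 3.** *Let $\Pi$ be uniform among partitions of $n=Km$ tokens into clusters of size $m\ge2$. Define $s_*$ by $j(m,s_*)=L$, and suppose that $ms_*/(1+s_*)$ is bounded. Then $D(s)=o(nL)$, uniformly over $s\le s_*$.*

### 4.3 Proof Idea, Technical Novelty, and Limitations

**Proof idea of Theorem 1.** Part (a) follows from Proposition 1, which we prove by counting the impure sets that look like a single cluster. For part (b), we color the true clusters with about $K^{\epsilon/2}$ colors. Each color class is still below its own threshold, so by Proposition 3 the data say almost nothing about the colors. A partly correct clustering would shorten the description of the colors, and so it cannot exist.

**Proof idea of Theorems 2 and 3.** Theorem 2 follows by differentiating (3). For Theorem 3, we condition on the means of large subsets of true clusters having typical norm. This halves the contribution of large overlaps to the second moment, which accounts for the factor $\sqrt2$.

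**Technical novelty.** The oracle comparison and the role of cluster means come from Li, Min and Vidal (2026), although we use none of their theorems. The new steps are the count of false clusters, which is uniform in the dimension, and the coloring argument, which turns a divergence bound into impossibility of recovery.

**Limitations and possible future extensions.** The patterns are Gaussian and the weights are comparable. We do not claim that the posterior can be computed efficiently. We also do not treat exact recovery or the critical window $j(m)=(1+o(1))L$.

## 5 Numerical Illustration

Put $x=\alpha\rho/K$ and $y=2\alpha\log K/K$. Equation (2) becomes $x-\log(1+x)=y$. For large $K$, the bounds in (1) become $\sqrt y$ and $\sqrt{2y}+y$. The table evaluates these formulas and involves no simulation.

| $y$ | Lower bound in (1) | Threshold (2) | Upper bound in (1) |
|---|---|---|---|
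| 0.0047 | 0.068 | 0.100 | 0.102 |
| 0.307 | 0.55 | 1.00 | 1.09 |
| 7.60 | 2.76 | 10.0 | 11.5 |

When $y$ is of order one, neither expression in (1) gives the location of the jump in accuracy.

## 6 Conclusion

A cluster is recoverable when the integrated gain from averaging its tokens exceeds the entropy of finding them. This rule gives the sharp threshold in every dimension and for every $n\ge K$. Non-Gaussian patterns and heavy-tailed weights are natural next cases.

## Impact Statement

This work is mathematical, and we foresee no direct societal consequences.

---

# Appendix

Section A states four lemmas, Section B proves the main results, and Section C proves the lemmas. The proofs of the propositions do not use the theorems.

## A Preliminaries

Let $C(s)=\frac d2\log(1+s)$.

**Lemma 1.** *For real $1\le a\le m$:*

1. *$\frac am\,j(m)\le j(a)\le\big(1-\frac{m-a}{m(1+ms)}\big)j(m)$.*
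2. *$j(m)\ge dm\sigma^2/(4(1+m\sigma))$.*
3. *If $x=(m-1)\sigma>0$, then $\big(1-\frac{\log(1+x)}x\big)C(s)\le j(m)\le C(s)$.*
4. *As a function of $\sigma\in[0,1)$, $j(m)$ is convex and increases from $0$ to $\infty$.*

For a set $A$ of $a\ge1$ tokens, let $\mathbb P_A$ be their law when they share one pattern. Put
$$\ell(A)=\log\frac{\mathrm d\mathbb P_A}{\mathrm d\mathbb Q}\big((X_i)_{i\in A}\big),\qquad v_a=\frac{d\sigma^2a(a-1)}2 .$$

**Lemma 2.** *We have $\mathbb E_A\ell(A)=J_a$. If $|t|a\sigma\le\frac12$, then $\log\mathbb E_Ae^{t(\ell(A)-J_a)}\le t^2v_a$. If $h\ge1$ and $ha\sigma\le\frac12$, then $\log\mathbb E_{\mathbb Q}e^{h\ell(A)}\le h^2v_a$.*

In the setting of Proposition 1, every admissible $m$ satisfies
$$v_m\le2(1+B)J_m,\qquad J_m\ge ML/(2B). \tag{4}$$
The first bound follows from Lemma 1(2). The second follows from $m-1\ge m/2$.

The *parts* of a set $S$ are its nonempty intersections with the true clusters. A part is *heavy* if it has at least $\delta|S|$ tokens, and *light* otherwise. An impure set $S$ of admissible size $m$ is a *decoy* if both of the following hold:

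- $\ell(S)\ge(1-\delta^2)J_m$.
- Every heavy part $A$ lies in a cluster of size at most $M$ and satisfies $\ell(A)\le J_{|A|}+\delta^2J_m$.

**Lemma 3.** *If $\delta$ is small enough in terms of $\epsilon,\eta,B$, the expected number of decoys given $\Pi$ is $o(K)$, uniformly in $\Pi$.*

For Theorem 3, view $X$ as an $n\times d$ matrix. Given $z$, its columns are i.i.d. $\mathcal N(0,I+\theta P_z)$. Here $\theta=\rho n/(d(K-1))$, and $P_z$ is the projection onto the vectors that are constant on clusters and sum to zero. Let $\Lambda_z$ be the density of this law with respect to $\mathbb P_0$.

For balanced labelings $z,z'$, let $mx_{kl}$ be the size of the cell $\{i:z_i=k,\ z_i'=l\}$. Then $\operatorname{tr}(P_zP_{z'})=\sum_{k,l}(x_{kl}-1/K)^2$. Define
$$\phi(x)=x\log(Kx)-x+1/K,\qquad \Phi=\sum_{k,l}\phi(x_{kl}).$$

**Lemma 4.** *Let $d\theta^2=4(1-\epsilon)mL$ and $n/d\to\alpha$, with $K$ fixed and large in terms of $\alpha,\epsilon$. Then $\Phi\ge\operatorname{tr}(P_zP_{z'})$. There are events $E_z$ with $\mathbb P(E_z\mid z)\to1$ such that, for large $n$ and all $z,z'$,*
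$$\mathbb E_0[\Lambda_z\Lambda_{z'}\mathbf 1_{E_z}]\le e^{(1-\epsilon/2)m\Phi}.$$

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

It suffices to prove each limit along a further subsequence of any given subsequence. We may therefore assume that $\lambda$ is bounded or tends to infinity, and choose a cutoff $M$ accordingly.

- If $\lambda$ is bounded, let $M\ge\max\{2,\sup\lambda\}$ be a constant, which we send to infinity last. By binomial tail bounds, $\mathbb P_*(N>M)$ and $M^2\mathbb En_{>M}/n$ tend to $0$ as $M\to\infty$, uniformly in $K$.
- If $\lambda\to\infty$, let $M=\lceil2b\lambda\rceil$. By Chebyshev's inequality, $\mathbb P_*(\lambda/(2b)\le N\le M)\to1$ and $\mathbb En_{>M}=o(n)$.

In both cases $n\le KM$ and $M=O(\lambda)$. Pairs of tokens are ordered throughout. The expected number of pairs that share a cluster is
$$W=n(n-1)\sum_kw_k^2\ge K\lambda^2/2 .$$

**Part (a), when $\lambda\sigma$ is bounded.** Take $B=M$ if $\lambda$ is bounded, and a constant $B\ge\max\{6b^2,\sup M\sigma\}$ otherwise. By the choice of $M$, sizes outside $[M/B,M]$ have negligible probability under $\mathbb P_*$.

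By the Nishimori identity, $W\,\mathbb E_*[(1-p)\mathbf 1\{N\text{ admissible}\}]$ is the expected number of pairs that share an admissible block of $\Pi'$ but lie in different true clusters. Such pairs form at most a fraction $2\eta$ of the pairs in a pure block. An impure admissible block contains at most $M^2$ pairs. Proposition 1 therefore gives
$$\mathbb E_*[(1-p)\mathbf 1\{N\text{ admissible}\}]\le2\eta+\frac{2M^2}{K\lambda^2}\Big(o(K)+\frac{\mathbb En_{>M}}{\max\{1,\delta M/B\}}\Big).$$
If $\lambda\to\infty$, the last term is $o(1)$. If $\lambda$ is bounded, it is at most $o(1)+2M^2\mathbb En_{>M}/n$. Let $\eta\to0$, and then $M\to\infty$ in the bounded case.

**Part (a), when $\lambda\sigma\to\infty$.** We may assume $C(s)\ge(1+\epsilon)L$, since otherwise the indicator vanishes by Lemma 1(3). Fix a large constant $t$ and keep only the first $n'=\lceil tK/\sigma\rceil\le n$ tokens. The previous case applies to this sample.

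Let $N'$ be the size of the cluster of token 1 in this sample. By Chebyshev's inequality, $(N'-1)\sigma\ge t/(2b)$ with $\mathbb P_*$-probability at least $1-4b/t$. On that event, Lemma 1(3) gives $j(N')\ge(1+\epsilon/2)L$ if $t$ is large. Discarding tokens can only decrease $q$, so $\liminf q\ge1-4b/t$. Let $t\to\infty$.

**Part (b), reduction.** Let $m$ be the largest integer in $[2,M]$ with $j(m)\le(1-\epsilon)L$. If there is none, the expectation in (b) is at most $\mathbb P_*(N>M)$. Otherwise it suffices to bound $\mathbb E_*[p\mathbf 1\{N\le m\}]$. This is $o(1)$ if $\lambda\to\infty$ and $m<\lambda/(2b)$, so we may assume $M=O(m)$.

Let $K_0=\lceil K^{1-\epsilon/2}\rceil$, and define $s_*\ge s$ by $j(m,s_*)=\log K_0$. Put $\sigma_*=s_*/(1+s_*)$. Along a subsequence, $m\sigma_*$ either tends to infinity or is bounded.

**Part (b), when $m\sigma_*\to\infty$.** Lemma 1(3) gives $C(s)\le C(s_*)\le(1-\epsilon/3)L$ for large $K$. Reveal the patterns. The labels then have independent posteriors $\pi_i$, and
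$$q\le\mathbb E_*\sum_k\pi_1(k)\pi_2(k)\le\mathbb E_*\|\pi_1\|_2^2\le b\,\mathbb E\|\pi_1\|_2^2=b\,\mathbb E\pi_1(z_1).$$

Let $e^{\iota_k}$ be the density of $\mathcal N(\sqrt s\mu_k,I_d)$ with respect to $\mathcal N(0,(1+s)I_d)$, evaluated at $X_1$. Then $\pi_1(z_1)\le be^{\iota_{z_1}}/(Kf)$, where $f=\sum_kw_ke^{\iota_k}$. Since $f$ is the likelihood ratio of $X_1$ given the patterns, $\mathbb P(f\le1/L)\le1/L$.

The variable $\iota_{z_1}$ has mean $C(s)$ and variance $d\sigma\le2C(s)$. It is therefore at most $(1-\epsilon/4)L$ with probability $1-o(1)$. Hence $\pi_1(z_1)\to0$ in probability, and $q\to0$.

**Part (b), when $m\sigma_*$ is bounded.** Put $g=\lceil K/K_0\rceil$ and $\tilde n=gK_0m\le2Km$. Note that $\log g=(\epsilon/2+o(1))L$.

*Step 1: a colored model.* Draw a uniform partition $\tilde\Pi$ of $\tilde n$ tokens into clusters of size $m$, together with data $\tilde X$. Color the clusters uniformly at random with $g$ colors, using each color $K_0$ times. Let $\Xi\in[g]^{\tilde n}$ be the resulting coloring of the tokens.

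Given $\Xi$, the color classes are independent copies of the model in Proposition 3 with $K_0$ clusters. Hence
$$I(\Xi;\tilde X)\le\mathbb E\,\mathrm{KL}(\mathbb P_{\tilde X\mid\Xi}\|\mathbb Q)=o(\tilde nL). \tag{5}$$

*Step 2: simulating the original data.* Condition on the list of cluster sizes of $\Pi$. The bounds below are uniform in this list. Assign the sizes that are at most $m$ to distinct random clusters of $\tilde\Pi$, and keep that many random tokens from each. Call the kept set $T$. Add independently generated clusters for the sizes above $m$, and permute all $n$ tokens uniformly. The result has the conditional law of $(\Pi,X)$.

Apply the posterior sampler of the original model to obtain $\Pi'$. Define a partition $\hat\Pi$ of $[\tilde n]$ as follows: intersect with $T$ each block of $\Pi'$ of size at most $M$, and make all remaining tokens singletons. Then $\hat\Pi$ is a function of $(\tilde X,T)$ and independent randomness. By (5),
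$$I(\Xi;\hat\Pi)\le I(\Xi;\tilde X)+\tilde n\log2=o(\tilde nL). \tag{6}$$

*Step 3: describing the colors.* Fix $\delta>0$. A *cell* is a nonempty intersection of a block of $\hat\Pi$ with a cluster of $\tilde\Pi$. Call it *large* if it has at least $\delta m$ tokens. Let $R$ be the sum of $|A|-1$ over all large cells $A$.

Given $\hat\Pi$, record for each token the index of its large cell within its block, or $0$ if it has none. There are at most $1+M/(\delta m)=O(1)$ choices per token. Since $\Xi$ is constant on cells, these records leave at most $g^{\tilde n-R}$ possibilities for $\Xi$. Thus
$$H(\Xi\mid\hat\Pi)\le(\tilde n-\mathbb ER)\log g+O(\tilde n).$$
On the other hand, $\Xi$ is a uniform balanced coloring, so $H(\Xi)\ge\tilde n\log g-\tilde n$. Together with (6), this gives $\mathbb ER=o(\tilde n)$.

*Step 4: counting pairs.* At most $\delta m\tilde n+mR$ pairs share a cell. They include every pair that shares both a true cluster of size at most $m$ and a block of $\Pi'$ of size at most $M$. Now average over the list of sizes. The blocks of $\Pi'$ larger than $M$ contain $W\,\mathbb P_*(N>M)$ pairs in expectation. Therefore
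$$\mathbb E_*[p\mathbf 1\{N\le m\}]\le\mathbb P_*(N>M)+(\delta+o(1))\,m\tilde n/W .$$
Here $m\tilde n/W=O(1)$. Let $\delta\to0$, and then $M\to\infty$ if $\lambda$ is bounded. ∎

### B.2 Proof of Corollary 1

Under $\mathbb P_*$ we have $N/\lambda\to1$ in probability, so $j(N)/j(\lambda)\to1$ by Lemma 1(1). Theorem 1 then gives $q\to1$ in case (a) and $q\to0$ in case (b).

(a) For a block $S$ of $\Pi'$, let $a_S$ be the size of its largest part. At least $|S|(|S|-a_S)$ of its pairs are split by $\Pi$, so $\mathbb E\sum_S|S|(|S|-a_S)=o(n\lambda)$. Blocks smaller than $\lambda/2$ hold $o(n)$ tokens in expectation. Hence $\mathbb E\sum_S(|S|-a_S)=o(n)$.

The same holds with $\Pi$ and $\Pi'$ exchanged. Select one largest intersection in each block of each partition. The intersections selected from both sides form a matching, and they contain $n-o(n)$ tokens in expectation.

(b) Fix a constant $t$. At most $K/t$ estimated clusters are larger than $t\lambda$. The true clusters matched to them hold at most $n/t+K\sqrt\lambda=n/t+o(n)$ tokens in expectation.

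The other estimated clusters contain at most $t\lambda n$ pairs. By Cauchy–Schwarz, the expected number of these pairs that share a true cluster is at most $(t\lambda n\cdot Wq)^{1/2}=o(n\lambda)$. Let $c_k$ be the numbers of correctly labeled tokens in these estimated clusters. Then
$$\mathbb E\Big(\sum_kc_k\Big)^2\le K\,\mathbb E\sum_kc_k^2\le K\big(o(n\lambda)+n\big)=o(n^2).$$
The expected accuracy is thus at most $1/t+o(1)$. Let $t\to\infty$.

(c) Let $f(s)=\frac d2\big(s-\lambda^{-1}\log(1+\lambda s)\big)$. This function is convex, $f(0)=0$, and $f(s)/(1+s)\le j(\lambda,s)\le f(s)$. Equation (2) says that $f(s_*)=L$ for $s_*=\rho_*/d$. Since $f(s)\ge\frac d2(s-\log(1+s))$ and $d/L\to\infty$, we have $s_*\to0$. Convexity now gives
$$j(\lambda,(1+\epsilon)s_*)\ge(1+\epsilon-o(1))L,\qquad j(\lambda,(1-\epsilon)s_*)\le(1-\epsilon)L .$$
Apply (a) and (b). ∎

### B.3 Proof of Theorem 2

Let $\Delta(s)=\lambda s/((1+s)(1+\lambda s))$, so that $\partial_sj(\lambda,s)=\frac d2\Delta(s)$. Since $N/\lambda\to1$ in $L^1$, the comparison of integrands in Lemma 1(1) gives
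$$\mathbb E\sum_{S\in\Pi}J_{|S|}=n\,\mathbb E[(1-1/N)j(N)]\sim nj(\lambda),\qquad R_{\rm lin}-R_{\rm oracle}\sim\Delta(s).$$
Also $H(\Pi)=nL-O(KL)\sim nL$.

If $\kappa>1$, Corollary 1(a) gives $H(\Pi\mid X)=o(nL)$: describe $\Pi$ by marking and relabeling the misclassified tokens. Then (3) gives $D(s)=(\kappa-1+o(1))nL$. If $\kappa\le1$, compare with the signal at which $j(\lambda)=(1+\eta)L$, use the monotonicity of $D$, and let $\eta\to0$. In both cases,
$$D(s)=n\,(j(\lambda,s)-L)^++o(nL). \tag{7}$$
By passing to subsequences, (7) holds whenever $j(\lambda,s)=O(L)$. The formula for $I(\Pi;X)$ follows from (3).

Now let $s$ be bounded, and put $F=R_{\rm lin}-R_{\rm Bayes}$. We use three facts:

- $L=O(ds\Delta(s))$, because $\Delta(\gamma)\le(1+s)\Delta(s)$ for $\gamma\le s$.
- For $c\ge1$, $\Delta(c\gamma)\le c\Delta(\gamma)$, and hence $j(\lambda,cs)\le c^2j(\lambda,s)$.
- $R_{\rm Bayes}$ is nonincreasing in $s$, and $s/(1+s)^2\le\Delta(s)$.

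Suppose $\kappa<1$, and let $\eta$ be small. On $[s,(1+\eta)s]$ we have $F(\gamma)\ge F(s)-\eta\Delta(s)$. By (3) and (7),
$$\tfrac{nd}2\,\eta s\,\big(F(s)-\eta\Delta(s)\big)\le D((1+\eta)s)=o(nL).$$
Hence $\limsup F(s)/\Delta(s)\le\eta$.

Suppose $\kappa>1$. On $[(1-\eta)s,s]$ we have $F(\gamma)\le F(s)+2\eta\Delta(s)$ and $\Delta(\gamma)\ge(1-\eta)\Delta(s)$. By (3) and (7), the integrals of $F$ and $\Delta$ over this interval differ by $o(L/d)$. Hence $\liminf F(s)/\Delta(s)\ge1-3\eta$.

Let $\eta\to0$, and recall that $0\le F\le R_{\rm lin}-R_{\rm oracle}$. ∎

### B.4 Proof of Theorem 3

For large $K$ and $n$, the hypothesis gives $d\theta^2\le4(1-\epsilon)mL$. The map $X\mapsto\sqrt tX+\sqrt{1-t}\,\xi'$, with fresh standard Gaussian noise $\xi'$, replaces $\theta$ by $t\theta$ and preserves $\mathbb P_0$. Both conclusions pass to smaller $\theta$ under this map. So we may assume equality and apply Lemma 4.

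For independent uniform balanced $z,z'$, Stirling's formula bounds the probability of a table $(x_{kl})$:
$$\frac{(m!)^{2K}}{n!\prod_{k,l}(mx_{kl})!}\le C_K\,m^{K-1/2}\prod_{k,l}(1+mx_{kl})^{-1/2}\,e^{-m\Phi}.$$
There are polynomially many tables, and $\Phi\ge\operatorname{tr}(P_zP_{z'})$. So for each fixed $t>0$,
$$\mathbb E_{z,z'}\Big[\mathbf 1\{\operatorname{tr}(P_zP_{z'})\ge t\}\,\mathbb E_0[\Lambda_z\Lambda_{z'}\mathbf 1_{E_z}]\Big]\le e^{-\Omega(m)}. \tag{8}$$

If $\operatorname{tr}(P_zP_{z'})<1/(4K^2)$, then every $x_{kl}$ is at least $1/(2K)$, and the prefactor above is $O(m^{-(K-1)^2/2})$. A table has $(K-1)^2$ free entries in $m^{-1}\mathbb Z$. The sum of $\exp(-\frac\epsilon2m\sum(x_{kl}-1/K)^2)$ over tables is therefore $O(m^{(K-1)^2/2})$. Together with (8), this shows that $\tilde Z=\mathbb E_z[\Lambda_z\mathbf 1_{E_z}]$ satisfies $\mathbb E_0\tilde Z^2=O(1)$. For any event $\mathcal A$,
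$$\mathbb P(X\in\mathcal A)\le o(1)+\mathbb E_0[\tilde Z\mathbf 1_{\mathcal A}]\le o(1)+O\big(\mathbb P_0(\mathcal A)^{1/2}\big).$$
This proves contiguity.

Now let $z'$ be a posterior sample, and let $Z=\mathbb E_z\Lambda_z$. The triple $(z,z',X)$ has density $\Lambda_z\Lambda_{z'}/Z$ with respect to the product of the two priors and $\mathbb P_0$. Since $\mathbb P(Z\le1/n)\le1/n$, (8) gives
$$\mathbb P\big(\operatorname{tr}(P_zP_{z'})\ge t\big)\le\mathbb P(E_z^c)+1/n+ne^{-\Omega(m)}\to0 .$$
The trace is at most $K$, so $\mathbb E\|\mathbb E[P_z\mid X]\|_F^2=\mathbb E\operatorname{tr}(P_zP_{z'})\to0$.

Let $S_k$ be the true clusters and $\hat S_l$ the clusters of any estimator. Then
$$\frac1m\,\mathbb E\sum_{k,l}\Big(|S_k\cap\hat S_l|-\frac{|\hat S_l|}K\Big)^2=\mathbb E\sum_l\mathbf 1_{\hat S_l}^\top P_z\mathbf 1_{\hat S_l}\le n\,\mathbb E\|\mathbb E[P_z\mid X]\|_F=o(n).$$
Thus $|S_k\cap\hat S_l|=|\hat S_l|/K+o(n)$ in $L^1$ for all $k,l$, and the expected accuracy tends to $1/K$. ∎

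### B.5 Proof of Proposition 1

Take $\delta$ from Lemma 3. Call a block of size at most $M$ *irregular* if, for some admissible $m$, it has a nonempty subset $A$ with $|A|\le m$ and $|\ell(A)-J_{|A|}|>\delta^2J_m$.

Apply Lemma 2 with $t=\pm\delta^2/(4(1+B))$, and use (4). A given true cluster is irregular with probability at most
$$2M\,2^M\exp\Big(-\frac{\delta^4ML}{16B(1+B)}\Big)=o(1).$$
So $\Pi$ has $o(K)$ irregular blocks in expectation. By the Nishimori identity, so does $\Pi'$.

Let $S$ be an impure block of $\Pi'$ of admissible size $m$ that is not irregular. Then $\ell(S)\ge(1-\delta^2)J_m$. Hence either $S$ is a decoy, or it has a heavy part in a true cluster that is irregular or larger than $M$.

There are $o(K)$ decoys in expectation, by Lemma 3. The blocks of $\Pi'$ are disjoint, and a heavy part has at least $\max\{1,\delta M/B\}$ tokens. The expected number of blocks of the second kind is therefore at most
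$$\frac{M\cdot o(K)+\mathbb En_{>M}}{\max\{1,\delta M/B\}}.$$
Adding the three contributions proves the claim. ∎

### B.6 Proof of Proposition 2

Let $\Theta=(\mu_{z_i})_{i\le n}$. The I-MMSE identity (Guo et al., 2005) states that, for a square-integrable vector $\Theta$ and independent standard Gaussian noise $\xi$,
$$\frac{\mathrm d}{\mathrm ds}I(\Theta;\sqrt s\,\Theta+\xi)=\frac12\mathbb E\big\|\Theta-\mathbb E[\Theta\mid\sqrt s\,\Theta+\xi]\big\|^2 .$$
The chain rule for divergence gives
$$I(\Theta;X)+D(s)=\mathbb E\,\mathrm{KL}(\mathbb P_{X\mid\Theta}\|\mathbb Q)=\tfrac{nd}2\log(1+s),$$
which proves the first equality in (3). In the same way, Lemma 2 gives
$$I(\Pi;X)+D(s)=\mathbb E\sum_{S\in\Pi}J_{|S|}=\frac{nd}2\int_0^s(R_{\rm lin}-R_{\rm oracle})\,\mathrm d\gamma .$$
This proves the other two identities. Monotonicity follows from $R_{\rm Bayes}\le R_{\rm lin}$. ∎

### B.7 Proof of Proposition 3

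Fix $\eta\in(0,\frac12)$, and define $s'$ by $j(m,s')=(1+\eta)L$. By Lemma 1(4), $s'/(1+s')\le(1+\eta)s_*/(1+s_*)$. So Proposition 1 applies at signal $s'$ with $M=m$ and $\epsilon=\eta$. It shows that $\Pi'$ has $o(K)$ impure blocks in expectation.

The largest part of a pure block has more than $(1-\eta)m>m/2$ tokens, so these parts lie in distinct true clusters. Given $\Pi'$, we can describe $\Pi$ by marking the tokens of these parts and giving every other token a label in $[K]$. Hence, at signal $s'$,
$$H(\Pi\mid X)\le H(\Pi\mid\Pi')\le n\log2+(\eta+o(1))nL .$$
Also $H(\Pi)=\log\frac{n!}{(m!)^KK!}\ge(n-K)L-n$, and $KJ_m=(1+\eta)(n-K)L$. By (3),
$$D(s)\le D(s')\le(2\eta+o(1))nL .$$
Let $\eta\to0$. ∎

## C Proof of Key Lemmas

### C.1 Proof of Lemma 1

The ratio of the integrands that define $j(a)$ and $j(m)$ is $1-\frac{m-a}{m(1+a\gamma)}$. This proves part 1. The substitution $t=\gamma/(1+\gamma)$ gives
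$$j(m)=\frac d2\int_0^\sigma\frac{mt\,\mathrm dt}{(1-t)(1+(m-1)t)}.$$
This integrand is increasing, is at least $mt/(1+m\sigma)$, and is not integrable at $1$. Parts 2 and 4 follow. For part 3, note that $C(s)-j(m)=\frac{d\sigma}2\cdot\frac{\log(1+x)}x$ and $\frac{d\sigma}2\le C(s)$. ∎

### C.2 Proof of Lemma 2

Under $\mathbb P_A$, each coordinate has covariance $I_a+s\mathbf 1\mathbf 1^\top$. Its eigenvalues are $1+as$, once, and $1$, with multiplicity $a-1$. In this eigenbasis,
$$\ell(A)-J_a=\frac\sigma2\big[(a-1)\chi^2_d-\chi^2_{d(a-1)}\big],$$
with independent chi-square variables. This has mean zero, and its log moment generating function is
$$\frac d2\big[-\log(1-t(a-1)\sigma)-(a-1)\log(1+t\sigma)\big].$$
The inequality $-\log(1+y)\le-y+y^2$ for $|y|\le\frac12$ bounds this by $t^2v_a$.

For the last claim, taking $t=-1$ gives $J_a\le v_a$. Therefore
$$\log\mathbb E_{\mathbb Q}e^{h\ell(A)}=\log\mathbb E_Ae^{(h-1)\ell(A)}\le(h-1)v_a+(h-1)^2v_a\le h^2v_a .$$
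∎

### C.3 Proof of Lemma 3

Fix $\Pi$ and an impure set $S$ of admissible size $m$. Suppose its heavy parts have sizes $a_1,\dots,a_r$, and its light parts hold $u$ tokens in total. Then $r\le1/\delta$, and impurity gives $r+u\ge2$.

**Probability of being a decoy.** The tokens of $S$ have density $\prod_Ae^{\ell(A)}$ with respect to $\mathbb Q$, where $A$ runs over the parts of $S$. On the decoy event, the heavy parts contribute at most $\exp(\sum_iJ_{a_i}+\delta J_m)$.

For the light parts, apply Hölder's inequality with exponent $h=\delta^{-1/2}$. Lemma 2 applies to them if $\sqrt\delta B\le\frac12$. They are independent under $\mathbb Q$, and $\sum_{A\text{ light}}v_{|A|}\le\delta v_m$. Markov's inequality gives $\mathbb Q(\ell(S)\ge(1-\delta^2)J_m)\le e^{-(1-\delta^2)J_m}$. Using (4), we obtain
$$\begin{aligned}\log\mathbb P(S\text{ is a decoy}\mid\Pi)&\le\sum_iJ_{a_i}+\delta J_m+\sqrt\delta\,v_m-(1-\sqrt\delta)(1-\delta^2)J_m\\&\le\sum_iJ_{a_i}-J_m+(2B+5)\sqrt\delta\,J_m .\end{aligned} \tag{9}$$

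**The cost of impurity.** Since $m-1=(r+u-1)+\sum_i(a_i-1)$,
$$\Gamma:=J_m-\sum_iJ_{a_i}-(r+u-1)L=(r+u-1)\big(j(m)-L\big)+\sum_i(a_i-1)\big(j(m)-j(a_i)\big).$$
All terms are nonnegative, and $j(m)-L\ge\epsilon j(m)/2$. Put $c=\min\{\epsilon,\eta\}/(4B)$. There are two cases.

- If $s\ge1$, then $m\le2B$. The first term alone gives $\Gamma\ge cJ_m$.
- If $s<1$, then $ms\le2B$. Since $a_i\le(1-\eta)m$, Lemma 1(1) gives $j(m)-j(a_i)\ge\eta j(m)/(1+2B)$. The coefficients sum to $m-1$, so again $\Gamma\ge cJ_m$.

Choose $\delta$ so that $(2B+5)\sqrt\delta\le c/2$. Then (9) gives
$$\mathbb P(S\text{ is a decoy}\mid\Pi)\le K^{1-r-u}e^{-cJ_m/2}.$$

**Counting.** For given $(m,r,u)$, the number of sets whose heavy parts lie in clusters of size at most $M$ is at most
$$(K2^M)^r\,\frac{n^u}{u!}\le K^{r+u}e^{2M/\delta}.$$
Here we used $n\le KM$ and $M^u/u!\le e^M$. There are at most $(M+1)^3\le e^{3M}$ triples $(m,r,u)$. By (4), the expected number of decoys is at most
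$$K\exp\Big(M\Big(3+\frac2\delta-\frac{cL}{4B}\Big)\Big)=o(K).$$
∎

### C.4 Proof of Lemma 4

Here $o_K(1)$ denotes a quantity that tends to $0$ as $K\to\infty$, uniformly in large $n$ and in $z,z'$. Note that $\theta^2=4(1-\epsilon)(n/d)L/K=o_K(1)$.

**The event.** For a nonempty subset $A$ of a cluster of $z$, let $x_A=|A|/m$ and $u_A=\mathbf 1_A/\sqrt{|A|}$. Then $u_A^\top P_zu_A=x_A(1-1/K)$. Let $E_z$ be the event that
$$\|u_A^\top X\|^2\le\tau_A:=d(1+\theta x_A)(1+\theta L^{-1/4})$$
for all such $A$. For $0<y\le1$ we have $\mathbb P(\chi_d^2\ge d(1+y))\le e^{-dy^2/8}$. Hence, if $K$ is large,
$$\mathbb P(E_z^c\mid z)\le K2^me^{-(1-\epsilon)m\sqrt L/2}\to0\qquad(n\to\infty).$$

**The Gaussian integral.** With $c=\theta/(1+\theta)$,
$$\Lambda_z=(1+\theta)^{-d(K-1)/2}\exp\big(\tfrac c2\|P_zX\|_F^2\big).$$
Call a cell of $(z,z')$ *large* if $x_{kl}\ge\frac14$. Let $U$ be the matrix whose orthonormal columns are the vectors $u_A$ of the large cells. Put $V=\operatorname{diag}(cx_A)$ and $G=I-c(P_z+P_{z'})\succ0$. We have
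$$\mathbf 1_{E_z}\le\exp\Big(\frac12\sum_{A\text{ large}}cx_A\big(\tau_A-\|u_A^\top X\|^2\big)\Big).$$
Integrating column by column gives
$$\mathbb E_0[\Lambda_z\Lambda_{z'}\mathbf 1_{E_z}]\le(1+\theta)^{-d(K-1)}\det(G+UVU^\top)^{-d/2}\exp\Big(\frac12\sum_{A\text{ large}}cx_A\tau_A\Big). \tag{10}$$

Let $\omega_1,\dots,\omega_{K-1}$ be the cosines of the principal angles between the ranges of $P_z$ and $P_{z'}$. Then $\det G=\prod_i((1-c)^2-c^2\omega_i^2)$, so
$$(1+\theta)^{-d(K-1)}(\det G)^{-d/2}=\prod_i(1-\theta^2\omega_i^2)^{-d/2}\le\exp\Big(\frac{d\theta^2\operatorname{tr}(P_zP_{z'})}{2(1-\theta^2)}\Big). \tag{11}$$

Next, $G^{-1}\succeq I+c(P_z+P_{z'})$. Hence $\det(G+UVU^\top)\ge\det G\cdot\det(I+Y)$, where
$$Y=V^{1/2}\big(I+cU^\top(P_z+P_{z'})U\big)V^{1/2},\qquad 0\preceq Y\preceq(1+2c)V .$$
Therefore
$$\log\det(I+Y)\ge\operatorname{tr}Y-\tfrac12\operatorname{tr}Y^2\ge\sum_{A\text{ large}}\Big[cx_A+2c^2x_A^2(1-1/K)-\tfrac12(1+2c)^2c^2x_A^2\Big].$$
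Each bracket equals $cx_A+(\frac32+o_K(1))\theta^2x_A^2$. Since $x_A\ge\frac14$, we also have $cx_A\tau_A/d=cx_A+(1+o_K(1))\theta^2x_A^2$. Substituting these bounds and (11) into (10), and using $x_A\ge|x_A-1/K|$, yields
$$\log\mathbb E_0[\Lambda_z\Lambda_{z'}\mathbf 1_{E_z}]\le(1-\epsilon+o_K(1))\,mL\Big[2\sum_{x_{kl}<1/4}\Big(x_{kl}-\frac1K\Big)^2+\sum_{x_{kl}\ge1/4}\Big(x_{kl}-\frac1K\Big)^2\Big]. \tag{12}$$

**The entropy bound.** By Taylor's formula,
$$\frac{\phi(x)}{(x-1/K)^2}=\int_0^1\frac{(1-t)\,\mathrm dt}{(1-t)/K+tx},$$
which decreases in $x$. For $x\le1$ it is at least $\phi(1)\ge L-1$. For $x\le\frac14$ it is at least $16\phi(\frac14)\ge4(L-\log4-1)$, which exceeds $2L$ for large $K$.

The first bound gives $\Phi\ge\operatorname{tr}(P_zP_{z'})$. The two bounds together show that the right side of (12) is at most $(1-\epsilon/2)m\Phi$ for large $K$. ∎
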